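# Sharp Gaps Between Fenchel Dual Problems in Nonconvex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex vector problems satisfying a constraint qualification, Boţ, Dumitru and Wanka showed that a Fenchel dual which conjugates the objectives one at a time has the same maximal values as the dual of Breckner and Kolumbán, which conjugates their weighted sums. We measure how much of this survives without convexity. We join the two duals by a chain in which each conjugate involves at most $k$ objectives. For objectives with domains in a fixed cube of $\mathbb R^n$, and with no restriction on their number, we find the worst-case distance between the $k$-th image set and the last one, up to factors depending only on $n$. It is $k^{-1/2-1/n}$ for uniformly Lipschitz objectives, and $k^{-1/2-3/(2n)}$ if they are also uniformly weakly convex. Under uniform weak convexity and a relative interior condition alone, it is $k^{-1/2-3/(2n)}$ for $n\le3$ and $k^{-2/(n-1)}$ for $n\ge3$.

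**Key Words.** conjugate functions, Fenchel duality, vector optimization, weakly convex functions, discrepancy

**AMS subject classification.** 49N15, 90C26, 90C29, 52A27

## 1 Introduction

The use of a conjugate dual in multiobjective optimization depends on which conjugates have to be evaluated. Consider the minimization of $f+g$, where $f$ and $g$ have $m$ components. The dual of Breckner and Kolumbán [5] requires the conjugates of weighted sums of all $m$ components. The dual of Boţ, Dumitru and Wanka [2] requires only the conjugates of the single components. Nevertheless, for convex functions satisfying a constraint qualification, their image sets have the same maximal elements ([2, Theorems 15 and 16]; see [3] for the general theory).

Remark 5 in [2] notes that one part of this comparison needs no convexity. The other part, which splits the weighted sums, does use it. We ask how far the sums can still be split when convexity is relaxed.

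To this end we consider duals $(D^k)$ which split the weighted sums into possibly overlapping groups of at most $k$ functions. For $k=1$ one obtains the maximal values of the dual in [2], and for $k\ge m$ those of the dual in [5]. Theorem 14 gives the largest possible distance between the image sets of $(D^k)$ and $(D^m)$. The dimension $n$ is fixed, $m$ is arbitrary, and the domains lie in $Q=[-1,1]^n$ and have a common relative interior point. We call $\varphi$ *weakly convex* if $\varphi+\frac12|\cdot|^2$ is convex.

| Components of $f$ and $g$ | Order of the largest distance |
|---|---|
| 1-Lipschitz on $Q$ | $k^{-1/2-1/n}$ |
| 1-Lipschitz on $Q$ and weakly convex | $k^{-1/2-3/(2n)}$ |
| weakly convex, $n\le3$ | $k^{-1/2-3/(2n)}$ |
| weakly convex, $n\ge3$ | $k^{-2/(n-1)}$ |

The upper and lower bounds match without logarithmic factors, including in the critical dimension three. In particular, no fixed group size restores the theorem of [2] in any of these classes.

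Duality gaps of nonconvex sums have been estimated by Shapley–Folkman arguments, from Aubin and Ekeland [1] to Dey and Xu [6]. Those arguments concern summands with separate variables and few coupling constraints, whereas here all objectives share one variable. Grouping functions to improve a bound is familiar in stochastic programming [12] and in simultaneous convexification [8]. Nonlinear multipliers are another remedy [16]. We know of no earlier sharp estimate in terms of the group size for the classes above.

The closest results come from approximation theory. The exponent $\frac12+\frac3{2n}$ governs the approximation of zonoids by zonotopes and of averages of hinge functions by sparse averages, through the work of Bourgain, Lindenstrauss and Milman [4], Matoušek [10] and Siegel [13]. From [10] and [13] we take the method of repeated partial coloring with a multiscale decomposition. The first line of the table is a fairly direct application of it. The exponent $\frac2{n-1}$ is that of polytopal approximation, and we use Dudley's construction [7]. One of our examples builds on the nearly orthogonal ridge functions of Siegel and Xu [14].

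The main new step is Lemma 7. It allows the coloring method to handle arbitrary weakly convex functions, with no bound on their values or slopes. Example 13 supplies a one-sided lower bound that holds for all dual multipliers, which does not follow from a lower bound in the uniform or quadratic norm.

Section 2 collects the tools and introduces the dual problems. Section 3 proves the upper bounds for the scalarized problem, and Section 4 constructs the examples. Section 5 combines them into the comparison of the image sets.

## 2 Preliminary notions and results

The letters $c,C$ denote positive constants depending only on $n$, and $a\lesssim b$ means $a\le Cb$. No constant depends on $m$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls, $B=B(0,1)$ and $\mathbf 1=(1,\dots,1)^T$. We put

$$\Pi(x)=\tfrac12|x|^2,\qquad \Pi_z(x)=z^Tx-\tfrac12|z|^2,$$

so that $\Pi(x)-\Pi_z(x)=\frac12|x-z|^2$.

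### 2.1 Elements of convex analysis

The conjugate of $\varphi$ is $\varphi^*(p)=\sup_x\{p^Tx-\varphi(x)\}$, and $\partial\varphi(X)$ is the set of all subgradients at points of $X$. We need the sum formula [11, Theorem 16.4] in the following form. If $u_1,\dots,u_m$ are proper convex functions whose domains have a common relative interior point, and $\ell\le\sum_i u_i$ is affine, then

$$\ell=\sum_i\ell_i\quad\text{for some affine functions }\ell_i\le u_i.\tag{1}$$

For a convex set $H$ let $H_w=\{x:B(x,w)\subseteq H\}$, which is again convex. With the unit vectors $e_j$, put

$$S_\delta\varphi(x)=\sum_{j=1}^n\big(\varphi(x+\delta e_j)+\varphi(x-\delta e_j)-2\varphi(x)\big).$$

This expression is linear in $\varphi$, vanishes for affine $\varphi$ and is nonnegative for convex $\varphi$.

**Lemma 1** *a) If $\varphi$ is convex and finite on $B(x,\delta)$, then*

$$\operatorname{diam}\partial\varphi\big(B(x,\delta/(2\sqrt n))\big)\le4\sqrt n\,S_\delta\varphi(x)/\delta.$$

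*b) Let $\varphi_1,\dots,\varphi_m$ be convex and finite on a convex set $H\subseteq B$. Suppose that $0\le\sum_i\varphi_i-\ell\le A$ on $H$ for an affine $\ell$. Then for $0<w\le1$*

$$\sum_i\operatorname{diam}\partial\varphi_i(H_w)\lesssim Aw^{-n-1}.$$

**Proof.** a) Subtract from $\varphi$ a supporting affine function at $x$. The result lies between $0$ and $S_\delta\varphi(x)$ at the points $x\pm\delta e_j$. The same holds on their convex hull, which contains $B(x,\delta/\sqrt n)$. On the ball of half this radius its subgradients therefore have norm at most $2\sqrt n\,S_\delta\varphi(x)/\delta$.

b) Cover $H_w$ by $\lesssim w^{-n}$ balls of radius $w/(2\sqrt n)$ with centers $x^j\in H_w$. Since $H_w$ is connected, a) gives $\operatorname{diam}\partial\varphi_i(H_w)\lesssim w^{-1}\sum_jS_w\varphi_i(x^j)$. Now sum over $i$ and use $\sum_iS_w\varphi_i(x^j)\le2nA$. ■

**Lemma 2** *(cf. [7]) Let $n\ge2$, let $H\subseteq B$ be convex and let $0<w\le1$. Then $H\setminus H_w$ can be covered by $\lesssim w^{-(n-1)/2}$ ellipsoids with semiaxes $C\sqrt w,\dots,C\sqrt w,Cw$, where $C\ge1$. Hence it can be covered by $\lesssim w^{1-n}$ balls of radius $w$.*

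**Proof.** Assume $H\ne\emptyset$. For $|\zeta|=2$ let $\pi(\zeta)$ be the projection of $\zeta$ onto $\overline H$, and let $\nu(\zeta)$ be the unit vector in the direction $\zeta-\pi(\zeta)$. Both maps are nonexpansive, and $\pi$ maps onto the boundary of $\overline H$. If $|\zeta-\zeta'|\le\sqrt w$, then

$$0\le\nu(\zeta)^T\big(\pi(\zeta)-\pi(\zeta')\big)\le\big(\nu(\zeta)-\nu(\zeta')\big)^T\big(\pi(\zeta)-\pi(\zeta')\big)\le w.$$

Every point of $H\setminus H_w$ is within distance $w$ of the boundary. It thus suffices to let $\zeta$ run through a $\sqrt w$-net of the sphere and to take ellipsoids with center $\pi(\zeta)$ and short axis along $\nu(\zeta)$. ■

### 2.2 Partial colorings

**Definition 1** *A condition on $y\in\mathbb R^m$ has cost at most $N$ if it follows from countably many inequalities $|y^Ta_j|\le\theta_j|a_j|$, where $a_j\in\mathbb R^m$, $\theta_j\ge0$ and $\sum_j\exp(-\theta_j^2/16)\le N$.*

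Costs add when conditions are combined, and a homogeneous linear equation has cost at most one.

**Theorem 3** *(Lovett and Meka [9]) A condition of cost at most $m/16$ is satisfied by some $y\in[-1,1]^m$ with at least $m/2$ entries in $\{-1,1\}$.*

In [9] there are finitely many inequalities, and the entries are arbitrarily close to $\pm1$. The form above follows by compactness.

The *dyadic subcubes* of a closed cube are the cube itself and the closed cubes obtained by repeatedly halving all sides.

**Lemma 4** *Let $R$ be a cube of diameter $v$, let $X\subseteq R$ be compact, let $u:X\to\mathbb R^m$ and let $\tau,\eta>0$. Suppose that to every dyadic subcube $K$ of $R$ is assigned an affine map $a_K:\mathbb R^n\to\mathbb R^m$, and that*

$$|u-a_K|\le2\tau\sqrt{h/\eta}\quad\text{on }X\cap K\quad\text{whenever }h=\operatorname{diam}K\le\eta.$$

*Then the condition "$|y^T(u-a_R)|\le\tau/2$ on $X$" has cost $\lesssim(v/\eta)^n$.*

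**Proof.** Let $K$ have diameter $h$, and let $K'$ be one of its $2^n$ children, meeting $X$. Choose a simplex with vertices in $X\cap K'$ that has maximal volume in the affine hull of this set. By Cramer's rule, all points of $X\cap K'$ have barycentric coordinates of modulus at most one. At each vertex $x$ we require

$$|y^T(a_{K'}-a_K)(x)|\le\begin{cases}0,&h>\eta,\\ c\tau(h/\eta)^{1/4},&h\le\eta.\end{cases}$$

The same bound, multiplied by $n+1$, then holds on $X\cap K'$. For $x\in X$, add these bounds along a nested sequence of cubes shrinking to $x$. Since $a_K(x)\to u(x)$, the stated condition follows if $c$ is small.

For $h\le\eta$ the vectors $(a_{K'}-a_K)(x)$ have norm at most $4\tau\sqrt{h/\eta}$. The total cost is therefore

$$\lesssim\sum_{h=v,v/2,\dots}(v/h)^ne^{-c\sqrt{\eta/h}}=(v/\eta)^n\sum_h(\eta/h)^ne^{-c\sqrt{\eta/h}}\lesssim(v/\eta)^n.\qquad■$$

### 2.3 Problem formulation

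As in Sections 5 and 6 of [2], the primal problem is

$$(P)\qquad v\text{-}\min_{x\in\mathbb R^n}\big(f(x)+g(x)\big),$$

where $f=(f_1,\dots,f_m)^T$, $g=(g_1,\dots,g_m)^T$ and $\mathbb R^m$ is ordered by $\mathbb R^m_+$. We assume

$$(CQ)\qquad\bigcap_{i=1}^m\operatorname{ri}(\operatorname{dom}f_i)\cap\bigcap_{i=1}^m\operatorname{ri}(\operatorname{dom}g_i)\ne\emptyset.$$

Let $\mathcal L$ be the class of functions that are 1-Lipschitz on $Q$ and $+\infty$ outside $Q$. Let $\mathcal W$ be the class of functions $\varphi$ such that $\varphi+\Pi$ is proper and convex and $\operatorname{dom}\varphi\subseteq Q$. All components of $f$ and $g$ will belong to one class $\mathcal F\in\{\mathcal L,\mathcal W\cap\mathcal L,\mathcal W\}$. To these classes we attach the exponents

$$\alpha(\mathcal L)=\frac{n+2}{2n},\qquad\alpha(\mathcal W\cap\mathcal L)=\frac{n+3}{2n},\qquad\alpha(\mathcal W)=\begin{cases}\dfrac{n+3}{2n},&n\le3,\\[2mm]\dfrac2{n-1},&n\ge3.\end{cases}\tag{2}$$

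For $\mu\in\mathbb R^m_+\setminus\{0\}$ write $\mu f=\sum_{\mu_i>0}\mu_if_i$. Call $\mu$ *$k$-sparse* if it has at most $k$ nonzero entries. The functions $\mu f$ are proper, bounded below and have bounded domains, so their conjugates are finite. Moreover, $(\mu f)^*(p)$ is positively homogeneous and subadditive in $(\mu,p)$.

The dual $(D^k)$ asks for the maximal vectors $d\in\mathbb R^m$ subject to

$$\lambda^Td\le-\sum_j(\mu^jf)^*(p^j)-\sum_l(\nu^lg)^*(q^l),$$

$$\sum_j\mu^j=\sum_l\nu^l=\lambda\in\operatorname{int}(\mathbb R^m_+),\qquad\sum_jp^j+\sum_lq^l=0.$$

Here the sums are finite but of any length, $\mu^j$ and $\nu^l$ are $k$-sparse, and $p^j,q^l\in\mathbb R^n$. Let $Y_k$ be the set of feasible $d$.

Recall that the dual of [2] maximizes the vector with entries $-f_i^*(p_i)-g_i^*(q_i)+t_i$, subject to $\sum_i\lambda_i(p_i+q_i)=0$ and $\lambda^Tt=0$. The dual of [5] maximizes $d$ subject to $\lambda^Td=-(\lambda f)^*(p)-(\lambda g)^*(-p)$. In both, $\lambda\in\operatorname{int}(\mathbb R^m_+)$.

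**Proposition 5** *One has $Y_1\subseteq\dots\subseteq Y_m=Y_{m+1}=\cdots$. The sets $Y_1$ and $Y_m$ arise by subtracting $\mathbb R^m_+$ from the image sets of the duals of [2] and [5], respectively. In particular, they have the same maximal elements as these image sets.*

**Proof.** The inclusions are clear. By subadditivity, merging two terms of either sum does not decrease the bound on $\lambda^Td$. For $k\ge m$ each sum can be merged into one term. For $k=1$ it can be merged into one term per objective, and the bound becomes $-\sum_i\lambda_i(f_i^*(p_i)+g_i^*(q_i))$ with $\sum_i\lambda_i(p_i+q_i)=0$. As $t$ varies, the objective of [2] runs through the hyperplane on which this bound is attained. ■

We compare the image sets through their Hausdorff distance in the maximum norm,

$$\Delta_k(f,g)=\inf\{\varepsilon\ge0:Y_m-\varepsilon\mathbf 1\subseteq Y_k\}.$$

## 3 Splitting the scalarized problem

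We shall write a weight vector as the midpoint of two others, one of which has a much smaller support, while almost preserving a given affine minorant. The first lemma does the work on a cube where the subgradients of the single functions vary little.

**Lemma 6** *Let $u_1,\dots,u_m$ be convex and finite near a cube $R$ of diameter $v$, with $F=\sum_iu_i-\Pi\ge0$ on $R$. Let $0<L\le\sqrt\varepsilon$, and let $I$ be a set of indices with $\operatorname{diam}\partial u_i(R)\le L$ for $i\in I$. Then the condition*

$$\Big|\sum_{i\in I}y_iu_i\Big|\le F+\varepsilon\quad\text{on }R$$

*has cost $\lesssim1+v^nL^{n/3}\varepsilon^{-2n/3}$.*

**Proof.** Let $K$ be a dyadic subcube with center $z$ and diameter $h$, and let $x_K$ minimize $\sum_iu_i-\Pi_z$ over $K$. There are $p_i\in\partial u_i(x_K)$ with $(\sum_ip_i-z)^T(x-x_K)\ge0$ on $K$. The functions $a_{K,i}(x)=u_i(x_K)+p_i^T(x-x_K)$ therefore satisfy $\sum_ia_{K,i}\ge\Pi_z$ on $K$.

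On $K$ the differences $u_i-a_{K,i}$ are nonnegative, their sum is at most $F+h^2$, and for $i\in I$ each is at most $Lh$. Let $u$ and $a_K$ have the entries $u_i$ and $a_{K,i}$ for $i\in I$, and zero entries otherwise. Then

$$|u-a_K|^2\le Lh(F+h^2)\quad\text{on }K.$$

For $\tau=\varepsilon,2\varepsilon,4\varepsilon,\dots$ put $X=\{x\in R:F(x)\le\tau\}$ and $\eta=(\tau^2/L)^{1/3}$. Since $L^2\le\tau$, we have $L\eta\le\tau$. Hence $Lh(\tau+h^2)\le2\tau^2h/\eta$ for $h\le\eta$. Lemma 4 yields $|y^T(u-a_R)|\le\tau/2$ on $X$ at cost $\lesssim v^nL^{n/3}\tau^{-2n/3}$.

These costs form a geometric series. We add the $n+1$ equations expressing $y^Ta_R\equiv0$. For $x\in R$, the least of our values $\tau$ with $\tau\ge F(x)$ satisfies $\tau/2\le F(x)+\varepsilon$, and the conclusion follows. ■

Without a Lipschitz bound, the hypothesis on the subgradients need not hold. The next lemma recovers it where $F$ is small, outside a set which at the given scale is no larger than a hypersurface. Put

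$$\kappa=\tfrac35\quad(n=2),\qquad\kappa=\tfrac9{10}\quad(n=3),\qquad\kappa=n-2\quad(n\ge4).$$

**Lemma 7** *Let $n\ge2$. Let $u_1,\dots,u_m$ be proper convex functions with domains in $Q$, let $U=\sum_iu_i$, and suppose $F=U-\Pi\ge0$. For each $0<v\le\operatorname{diam}Q$ there are a set $E_v$, covered by $\lesssim v^{1-n}$ balls of radius $v$, and numbers $L_i(v)\ge0$ with*

$$\sum_iL_i(v)\lesssim v^{-\kappa},$$

*having the following property. If $F(x)\le v^2$ and $x\notin E_v$, then every $u_i$ is finite near $B(x,v)$ and $\operatorname{diam}\partial u_i(B(x,v))\le L_i(v)$.*

**Proof.** Put $\Gamma=\{F\le v^2\}$, $\delta=2\sqrt n\,v$, $J=10(n+1)$ and $w=\delta^{1/J}$. If $w>1/2$, then $v\gtrsim1$, and we take $E_v=Q$ and $L_i(v)=0$. So assume $w\le1/2$. Since $U-\Pi_z$ is convex, for all $z$ and $r$

$$0\le U-\Pi_z\le v^2+r^2/2\quad\text{on }\operatorname{conv}(\Gamma\cap B(z,r)).\tag{3}$$

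*Step 1: a covering by ellipsoids.* We define families $\mathcal P_0,\dots,\mathcal P_J$, starting with $\mathcal P_0=\{\sqrt nB\}$. Let $P=\Phi(B)\in\mathcal P_l$, where $l<J$ and $\Phi$ is an affine bijection. Set

$$H=\Phi^{-1}\big(\operatorname{conv}(\Gamma\cap P)\big),\qquad X_P=\Gamma\cap\Phi(H_{2w}).$$

Cover $H\setminus H_{2w}$ by the ellipsoids of Lemma 2, and put their images under $\Phi$ into $\mathcal P_{l+1}$. Every point of $\Gamma$ then lies in some $X_P$ or in a member of $\mathcal P_J$.

Write $t=w^l$, and recall that $J$ depends only on $n$. By induction, $\mathcal P_l$ has $\lesssim t^{-(n-1)/2}$ members. Each has volume $\lesssim t^{(n+1)/2}$ and all semiaxes between $t$ and $C\sqrt t$. It follows that

$$\text{the union of }\mathcal P_l\text{ is covered by }\lesssim t^{1-n}\text{ balls of radius }t.\tag{4}$$

Since $w^J=\delta$, we may put the union of $\mathcal P_J$ into $E_v$.

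*Step 2: an estimate on $X_P$.* Let $P\in\mathcal P_l$ with $l<J$, and let $s_i=\operatorname{diam}\partial(u_i\circ\Phi)(H_w)$. From (3) with $r=C\sqrt t$ and Lemma 1 b),

$$\sum_is_i\lesssim tw^{-n-1}=t\delta^{-1/10}.$$

After subtraction of a linear function, $u_i\circ\Phi$ is $s_i$-Lipschitz on $H_w$. Under $\Phi^{-1}$, a step of length $\delta$ becomes a step of length at most $\delta/t\le w$. Hence $B(x,\delta)\subseteq\Phi(H_w)$ for $x\in\Phi(H_{2w})$, and all $u_i$ are finite on this ball. It also follows that

$$(S_\delta u_i)\circ\Phi\quad\text{is }4ns_i\text{-Lipschitz on }H_{2w},\tag{5}$$

and that $S_\delta u_i\le2ns_i\delta/t$ on $X_P$. Thus

$$\sum_i\sup_{X_P}S_\delta u_i\lesssim\delta\cdot\delta^{-1/10}.\tag{6}$$

*Step 3: a second estimate for $n=3$.* For each $l<J$ and each ball $B'$ in (4), add to $E_v$ those $x\in\Gamma\cap B'$ for which $B(x,\delta)\not\subseteq\operatorname{conv}(\Gamma\cap B')$. By Lemma 2, these points are covered by $\lesssim(t/\delta)^2$ balls of radius $\delta$. This makes $\lesssim\delta^{-2}$ balls in total, as permitted.

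For $x\in X_P\setminus E_v$, inequality (3) with $r=t$ now gives $\sum_iS_\delta u_i(x)\lesssim t^2$. Choose in $\Phi^{-1}(X_P\setminus E_v)$ a $t^{1/4}$-net with $\lesssim t^{-3/4}$ points. By (5), each supremum of $S_\delta u_i$ over $X_P\setminus E_v$ is at most the sum of its values at the corresponding points, plus $4ns_it^{1/4}$. Therefore

$$\sum_i\sup_{X_P\setminus E_v}S_\delta u_i\lesssim t^{-3/4}t^2+t^{1/4}\,t\delta^{-1/10}\lesssim t^{5/4}\delta^{-1/10}.\tag{7}$$

*Step 4: summation.* Put $L_i(v)=4\sqrt n\,\delta^{-1}\sup_{\Gamma\setminus E_v}S_\delta u_i$, where empty suprema are zero. Lemma 1 a) gives the required property. Summing (6) over all $P$ yields

$$\sum_iL_i(v)\lesssim\delta^{-(n-1)/2-1/10},$$

which suffices for $n=2$ and $n\ge4$.

For $n=3$, level $l$ has $\lesssim t^{-1}$ ellipsoids. By (6), (7) and $\min\{\delta,t^{5/4}\}\le\delta^{1/5}t$, its contribution to $\sum_iL_i(v)$ is

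$$\lesssim\delta^{-1}\,t^{-1}\,\delta^{1/5}t\,\delta^{-1/10}=\delta^{-9/10}.\qquad■$$

In the remainder of this section, the components of $f$ belong to $\mathcal F$, their domains have a common relative interior point, and $\alpha=\alpha(\mathcal F)$.

**Proposition 8** *There is $m_0=m_0(n)$ with the following property. Let $m\ge m_0$, let $\lambda\in\operatorname{int}(\mathbb R^m_+)$ be a probability vector and let $\ell\le\lambda f$ be affine. Then $\lambda=\frac12(\lambda^++\lambda^-)$ for probability vectors $\lambda^\pm$, one of which has at most $3m/4$ nonzero entries, such that*

$$\lambda^\pm f\ge\ell-Cm^{-\alpha}.$$

**Proof.** Let $\varepsilon=C_1m^{-\alpha}$, where first $C_1$ and then $m_0$ are chosen large. In particular $\varepsilon\le1$. We put $\lambda_i^\pm=(1\pm y_i)\lambda_i$ for $y\in[-1,1]^m$ and impose $\lambda^Ty=0$. By Theorem 3, it suffices to find further conditions of total cost at most $m/20$ which imply $\lambda^\pm f\ge\ell-\varepsilon$ on $Q$. Indeed, at least $m/4$ entries of the resulting $y$ have the same value $1$ or $-1$.

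*The class $\mathcal L$.* Let $I=\{i:\lambda_i\le50/m\}$, and require $y_i=0$ for $i\notin I$, at cost at most $m/50$. Let $u$ have the entries $\lambda_if_i$ for $i\in I$ and zero otherwise. Let $a_K$ be the value of $u$ at the center of $K$, so that $|u-a_K|\le50h/\sqrt m$ on a cube of diameter $h$.

Apply Lemma 4 with $X=R=Q$, $\tau=\varepsilon$ and $\eta=\varepsilon\sqrt m/50$, and add the equation $y^Ta_Q=0$. This gives $|\sum_iy_i\lambda_if_i|\le\varepsilon$ at a further cost $\lesssim1+C_1^{-n}m$, which is small enough.

For the other two classes put

$$u_i=\lambda_i(f_i+\Pi-\ell),\qquad U=\sum_iu_i,\qquad F=U-\Pi\ge0.$$

The $u_i$ are convex. Since $\lambda^Ty=0$, our aim is

$$\sum_i(1\pm y_i)u_i\ge\Pi-\varepsilon\quad\text{on }Q,\tag{8}$$

where terms with coefficient zero are omitted.

*The class $\mathcal W\cap\mathcal L$.* Extend each $f_i+\Pi$ from $Q$ to a convex $(1+\sqrt n)$-Lipschitz function on $\mathbb R^n$. Choose $I$ as before and require $y_i=0$ outside $I$. Lemma 6 applies on $Q$ with $L=C/m$, because $\alpha\le2$ gives $L\le\sqrt\varepsilon$. It yields (8) at a further cost $\lesssim1+C_1^{-2n/3}m$.

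*The class $\mathcal W$.* We show that (8) can be secured at cost $\lesssim\varepsilon^{-1/\alpha}=C_1^{-1/\alpha}m$. For a dyadic subcube $R$ of $Q$, with center $z$ and diameter $v$, put

$$\sigma=\inf(U-\Pi_z)=\inf_x\big\{F(x)+\tfrac12|x-z|^2\big\}\ge0.$$

Call $R$ *terminal* if $\sigma+\varepsilon\ge v^2/8$. In that case use (1) to write $\Pi_z+\sigma=\sum_i\ell_i$ with $\ell_i\le u_i$. The $n+1$ equations expressing $\sum_iy_i\ell_i\equiv0$ imply

$$\sum_i(1\pm y_i)u_i\ge\Pi_z+\sigma\ge\Pi-\varepsilon\quad\text{on }R.$$

Every cube with $v^2\le8\varepsilon$ is terminal. For $n=1$ this already gives the cost $\lesssim\varepsilon^{-1/2}$, as required. Let now $n\ge2$.

If $R$ is not terminal, choose $x$ with $F(x)+\frac12|x-z|^2<v^2/8$. Then $F(x)\le v^2$ and $R\subseteq B(x,v)$. Call $R$ *regular* if $x$ lies outside the set $E_v$ of Lemma 7.

Starting from $Q$, subdivide every cube that is neither terminal nor regular. A subdivided cube of diameter $v$ lies within distance $v$ of $E_v$, so there are $\lesssim v^{1-n}$ of them. We end with a cover of $Q$ by terminal and regular cubes. All have diameter $v\ge\sqrt\varepsilon$, and there are $\lesssim v^{1-n}$ of each diameter.

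For each such $v$ put

$$L_v=\min\big\{\sqrt\varepsilon,\ (v^{-3\kappa-3}\varepsilon^{2n})^{1/(n+3)}\big\}.$$

Require $y_i=0$ whenever $L_i(v)>L_v$. By Lemma 7 this costs $\lesssim v^{-\kappa}/L_v$. On each regular cube of diameter $v$, apply Lemma 6 with $L=L_v$ and $I=\{i:L_i(v)\le L_v\}$. This gives (8) on that cube. Summed over the dyadic values of $v$, the total cost is

$$\lesssim\sum_v\Big(v^{1-n}+\frac{v^{-\kappa}}{L_v}+vL_v^{n/3}\varepsilon^{-2n/3}\Big)\lesssim\sum_v\Big(v^{1-n}+v^{-\kappa}\varepsilon^{-1/2}+(v^{3-n\kappa}\varepsilon^{-2n})^{1/(n+3)}\Big).$$

The first terms on the right sum to $\lesssim\varepsilon^{-(n-1)/2}$. The second terms sum to $\lesssim\varepsilon^{-(\kappa+1)/2}$, which equals $\varepsilon^{-4/5}$ for $n=2$ and is at most $\varepsilon^{-(n-1)/2}$ for $n\ge3$.

For $n=2,3$ we have $n\kappa<3$, so the third terms sum to $\lesssim\varepsilon^{-2n/(n+3)}$. For $n\ge4$ we have $n\kappa>3$, so their sum is bounded by a constant times the value at $v=\sqrt\varepsilon$, which is $\varepsilon^{-(n-1)/2}$. Since $1/\alpha=\max\{2n/(n+3),(n-1)/2\}$, the proof is complete. ■

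Define

$$f^{[k]}(\lambda,p)=\inf\Big\{\sum_j(\mu^jf)^*(p^j):\ \mu^j\ k\text{-sparse},\ \sum_j\mu^j=\lambda,\ \sum_jp^j=p\Big\}.$$

This function is positively homogeneous and subadditive in $(\lambda,p)$.

**Theorem 9** *(scalar splitting) For all $k\ge1$, all probability vectors $\lambda$ and all $p\in\mathbb R^n$,*

$$0\le f^{[k]}(\lambda,p)-(\lambda f)^*(p)\le Ck^{-\alpha}.$$

**Proof.** The first inequality is subadditivity. Components with $\lambda_i=0$ may be discarded. Let $G(m)$ be the supremum of the difference over all data with at most $m$ components, so that $G(m)=0$ for $m\le k$. Put $\ell(x)=p^Tx-(\lambda f)^*(p)$.

We first check that $G(m)\le C$, using groups of size one. In $\mathcal L$, take $p^i=\lambda_ip$ and note that each $f_i$ varies by at most $2\sqrt n$ on $Q$. In $\mathcal W$, formula (1) gives $\ell=\sum_i\ell_i$ with $\ell_i\le\lambda_i(f_i+\Pi)\le\lambda_i(f_i+n/2)$, and we take for $p^i$ the slope of $\ell_i$. We may thus assume $k\ge2m_0$.

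Let $m>k$, and consider data with more than $3m/4$ and at most $m$ components. Proposition 8 gives $(\lambda^\pm f)^*(p)\le(\lambda f)^*(p)+Cm^{-\alpha}$, while

$$f^{[k]}(\lambda,p)\le\tfrac12f^{[k]}(\lambda^+,p)+\tfrac12f^{[k]}(\lambda^-,p).$$

For data with fewer components the difference is at most $G(\lfloor3m/4\rfloor)$. Consequently

$$G(m)\le Cm^{-\alpha}+\tfrac12G(m)+\tfrac12G(\lfloor3m/4\rfloor).$$

Since $G(m)$ is finite, $G(m)\le2Cm^{-\alpha}+G(\lfloor3m/4\rfloor)$. Iterate until the argument is at most $k$. The errors are bounded by a geometric series with sum $\lesssim k^{-\alpha}$. ■

## 4 Three examples

In this section all $f_i$ are finite and continuous on $Q$, all $g_i$ vanish on $Q$, and all functions are $+\infty$ outside $Q$. Thus $(CQ)$ holds.

**Lemma 10** *Let $\gamma>0$, and suppose that*

*(i) $\bar\lambda f\ge-\gamma/2$ for some probability vector $\bar\lambda\in\operatorname{int}(\mathbb R^m_+)$;*

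*(ii) $\ell(0)\le-\gamma$ whenever $\mu$ is a $k$-sparse probability vector and $\ell\le\mu f$ is affine.*

*Then $\Delta_k(f,g)\ge\gamma/2$.*

**Proof.** By (i), the choice $\lambda=\bar\lambda$, $p=0$ shows that $-\frac\gamma2\mathbf 1\in Y_m$. By (ii), $(\mu f)^*\ge\gamma\mathbf 1^T\mu$ for every $k$-sparse $\mu$. Also $(\nu g)^*\ge0$. Every feasible point of $(D^k)$ therefore satisfies $\lambda^Td\le-\gamma\mathbf 1^T\lambda$, so some entry of $d$ is at most $-\gamma$. ■

If the $f_i$ are even, then (ii) follows as soon as $\min\mu f\le-\gamma$ for all $k$-sparse probability vectors $\mu$.

**Example 11** *(the class $\mathcal L$)* Let $m$ be a power of two with $2k\le m<4k$. Take an $m\times m$ Hadamard matrix $(H_{ij})$ whose first column is $\mathbf 1$. Choose disjoint balls $B(z_j^\pm,r)\subset(0,1)^n$, $2\le j\le m$, with $r\gtrsim k^{-1/n}$. Put

$$\varphi_j^\pm(x)=(r-|x-z_j^\pm|)_++(r-|x+z_j^\pm|)_+,\qquad f_i=\sum_{j=2}^mH_{ij}(\varphi_j^+-\varphi_j^-).$$

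The $f_i$ are even and 1-Lipschitz, and their sum is zero. For a $k$-sparse probability vector $\mu$, orthogonality gives

$$\sum_{j=2}^m\Big(\sum_i\mu_iH_{ij}\Big)^2=m|\mu|^2-1\ge\frac mk-1\ge\frac m{2k}.$$

Some inner sum therefore has modulus at least $(2k)^{-1/2}$. At $z_j^+$ or $z_j^-$ we get $\mu f\le-r(2k)^{-1/2}$. Lemma 10 yields $\Delta_k(f,g)\gtrsim k^{-1/2-1/n}$. □

**Example 12** *(the class $\mathcal W$, $n\ge2$)* Choose $\vartheta=ck^{-1/(n-1)}\le\pi/3$ with $c$ so small that $2k$ caps of angular radius $\vartheta$ cannot cover the unit sphere. Put $\gamma=\frac18\tan^2\vartheta$. Choose unit vectors $a_1,\dots,a_m$ such that the intersection of the slabs $\{|a_i^Tx|\le\frac12\}$ lies in the open ball $\{\Pi<\frac18+\frac\gamma2\}$. On $Q$ let

$$f_i(x)=\tfrac18-\Pi(x)+A\big(|a_i^Tx|-\tfrac12\big)_+.$$

These functions are even and belong to $\mathcal W$. By compactness, their mean is at least $-\gamma/2$ on $Q$ when $A$ is large.

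Given any $k$ of the $a_i$, there is a unit vector $e$ with $|a_i^Te|\le\cos\vartheta$ for all of them. At the point $e/(2\cos\vartheta)\in Q$ the corresponding $f_i$ all equal $-\gamma$. Lemma 10 yields $\Delta_k(f,g)\gtrsim k^{-2/(n-1)}$. □

The last example uses two facts about a uniformly random $\sigma\in\{-1,1\}^N$, both with absolute constants. Khintchine's inequality states that $\mathbb E|\sigma^Ta|\ge c|a|$. Talagrand's inequality [15, Theorem 2.1.13] states that, for every convex $L$-Lipschitz function $\Psi$ on $\mathbb R^N$,

$$\mathbb P\big(|\Psi(\sigma)-\mathbb E\Psi(\sigma)|\ge r\big)\le Ce^{-cr^2/L^2}.$$

**Example 13** *(the class $\mathcal W\cap\mathcal L$)* Let $c_0\in(0,1)$ be a small constant, fixed below. Let $M$ be the least integer with $M>n+1$ and $k\le c_0M^n$. Put

$$h=1/M,\qquad N=M^n,\qquad\mathcal A=\{0,h,\dots,1-h\}^{n-1},\qquad\Lambda=h^2|\mathcal A|^{-1/2}.$$

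For $n=1$ the set $\mathcal A$ has one element. Note that $\Lambda^2=h^3/N$ and $\Lambda\gtrsim k^{-(n+3)/(2n)}$.

Write $x=(x_1,x')$ and $s_a(x)=x_1+a^Tx'$ for $a\in\mathcal A$. Let $T$ be the forward difference of order $n+1$ and step $h$ in $x_1$. It annihilates affine functions. The norms $\|\cdot\|_1\le\|\cdot\|_2$ refer to the unit cube $\Omega=[-1,0]\times[0,1]^{n-1}$.

*Step 1: almost orthogonality.* For continuous 1-periodic functions $z_a$ we claim that

$$\Big\|T\sum_az_a\circ s_a\Big\|_2^2\lesssim\sum_a\int_0^1z_a^2.\tag{9}$$

The $r$-th Fourier coefficient, in $x_1$, of the function on the left is

$$(e^{2\pi irh}-1)^{n+1}\sum_a\hat z_a(r)e^{2\pi ira^Tx'}.$$

It vanishes for $r=0$. For $r\ne0$ the exponentials are orthogonal on any axis-parallel cube whose side is a multiple of $M/|r|$. One such cube, of side at most $1+M/|r|$, contains $[0,1]^{n-1}$. The squared modulus of the sum over $a$ thus has integral at most $(1+M/|r|)^{n-1}\sum_a|\hat z_a(r)|^2$. Since $|e^{2\pi irh}-1|\lesssim(1+M/|r|)^{-1}$, Parseval's identity gives (9).

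*Step 2: a random average of ridge functions.* Let $\beta$ be 1-periodic with $\beta(s)=\frac12s(1-s)-\frac1{12}$ on $[0,1]$. It has mean zero, and $\beta''$ consists of unit masses at the integers minus the constant one. Put $b_{a,t}(x)=\beta(s_a(x)-t)$.

Fix a nonzero $C^2$ function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi''|\le1$. For signs $\sigma=(\sigma_{a,j})$, where $a\in\mathcal A$ and $0\le j<M$, define 1-periodic functions by

$$z_a(s)=\sigma_{a,j}h^2\psi(s/h-j)\quad\text{on }[jh,(j+1)h],$$

and put $V_\sigma=|\mathcal A|^{-1}\sum_az_a\circ s_a$. The first and second derivatives of $V_\sigma$ are bounded by $C$. Moreover,

$$z_a(s)=\int_0^1\beta(s-t)\big(1+z_a''(t)\big)\,dt,$$

so $V_\sigma$ is an average of the $b_{a,t}$ with respect to a probability measure.

By (9), the linear map $\sigma\mapsto TV_\sigma$ from $\mathbb R^N$ to $L^1(\Omega)$ has norm $\lesssim\Lambda/\sqrt N$. In particular, $\|TV_\sigma\|_1\le C_2\Lambda$ for all choices of signs.

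Fix $x$ and $a$, and choose $j$ with $s_a(x)\in[jh,(j+1)h)$ modulo one. Because $M>n+1$, the coefficient of $\sigma_{a,j}$ in $TV_\sigma(x)$ has modulus $|z_a(s_a(x))|/|\mathcal A|$, which does not depend on the signs. The Khintchine and Cauchy–Schwarz inequalities give

$$\mathbb E\|TV_\sigma\|_1\gtrsim|\mathcal A|^{-3/2}\sum_a\|z_a\circ s_a\|_1\gtrsim\Lambda.$$

By symmetry, $\mathbb E\|TV_\sigma-Z\|_1\ge\mathbb E\|TV_\sigma\|_1$ for each $Z\in L^1(\Omega)$. Talagrand's inequality therefore provides $c_1,c_2>0$, independent of $c_0$ and $Z$, with

$$\mathbb P\big(\|TV_\sigma-Z\|_1\le3c_1\Lambda\big)\le Ce^{-c_2N}.\tag{10}$$

*Step 3: counting the sparse averages.* Let $W$ be a convex combination of at most $k$ functions $b_{a,t}$ with $t\in[0,1)$. Its weights occupy at most $k$ of the $N$ cells $\{a\}\times[jh,(j+1)h)$. Divide each cell of total weight $\nu>0$ into $\lceil N\nu\rceil$ equal parts. If $t=\theta t'+(1-\theta)t''$ lies in the part with endpoints $t',t''$, replace $b_{a,t}$ by $\theta b_{a,t'}+(1-\theta)b_{a,t''}$. Call the result $W'$.

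As a function of $s_a$, each such change is a constant plus a periodic tent function, supported on $[t',t'']$ and of height at most $t''-t'$. The weighted tents of one cell add up to a function of height at most $\nu h/\lceil N\nu\rceil\le h/N$, supported in the interval of that cell. By (9),

$$\|T(W-W')\|_1\lesssim(kh^3/N^2)^{1/2}\le\sqrt{c_0}\,\Lambda.$$

For small $c_0$ the left side is thus at most $c_1\Lambda$.

The function $W'$ lies in a linear space of dimension at most $2k$. This space is determined by the occupied cells, the partial sums of the numbers $\lceil N\nu\rceil$, and the occupied parts. There are at most $N+k\le2N$ parts. Each of these three data is therefore described by a subset of $\{1,\dots,2N\}$ with at most $k$ elements, and at most $(2eN/k)^{3k}$ spaces occur.

In the image of each space under $T$, choose a $c_1\Lambda$-net of the $L^1$-ball of radius $(C_2+2c_1)\Lambda$. By comparison of volumes, $C^k$ points suffice. Altogether this gives at most $(CN/k)^{3k}$ points. Fix $c_0$ so small that also

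$$(CN/k)^{3k}\,Ce^{-c_2N}<1.$$

By (10), there is $\sigma$ for which $TV_\sigma$ has distance greater than $3c_1\Lambda$ from all net points. For this $\sigma$ and every $W$,

$$\|T(W-V_\sigma)\|_1>c_1\Lambda.\tag{11}$$

Otherwise $TW'$ would lie in one of the balls, within $2c_1\Lambda$ of $TV_\sigma$, and some net point would be within $3c_1\Lambda$ of $TV_\sigma$.

*Step 4: the objectives.* For a small constant $c_3$, all functions $c_3(b_{a,t}-V_\sigma)$, restricted to $Q$, belong to $\mathcal W\cap\mathcal L$. They have integral zero over $Q$. Let $\varphi$ be a convex combination of at most $k$ of them, and let $\ell\le\varphi$ be affine. Since $(n+1)h\le1$, (11) gives

$$-2^n\ell(0)=\int_Q|\varphi-\ell|\ge2^{-n-1}\|T\varphi\|_1\gtrsim\Lambda.$$

Thus every finite subfamily satisfies (ii) of Lemma 10 with $\gamma=c\Lambda$. By Step 2, the whole family has an average equal to zero. Approximating this average uniformly by a finite convex combination, we obtain a subfamily $f$ that also satisfies (i). Hence $\Delta_k(f,g)\gtrsim k^{-(n+3)/(2n)}$. □

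## 5 The distance between the image sets of the duals

**Theorem 14** *Let $n\ge1$, let $\mathcal F$ be one of the classes $\mathcal L$, $\mathcal W\cap\mathcal L$, $\mathcal W$, and let $\alpha=\alpha(\mathcal F)$ be given by (2). There are $c,C>0$, depending only on $n$, such that for every $k\ge1$*

$$ck^{-\alpha}\le\sup\Delta_k(f,g)\le Ck^{-\alpha}.$$

*The supremum is over all $m$ and all $f,g$ with $m$ components in $\mathcal F$ that satisfy $(CQ)$. The lower bound already holds for $f$ finite and continuous on $Q$ and $g=0$ on $Q$.*

**Proof.** Let $d\in Y_m$. By Proposition 5 and homogeneity, there are a positive probability vector $\lambda$ and $p\in\mathbb R^n$ with $\lambda^Td\le-(\lambda f)^*(p)-(\lambda g)^*(-p)$. Apply Theorem 9 to $f$ and to $g$. For every $\varepsilon>2Ck^{-\alpha}$ we obtain

$$\lambda^T(d-\varepsilon\mathbf 1)<-f^{[k]}(\lambda,p)-g^{[k]}(\lambda,-p).$$

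Almost optimal decompositions in the two infima show that $d-\varepsilon\mathbf 1\in Y_k$. This proves the upper bound.

The lower bound follows from Example 11 for $\mathcal L$ and from Example 13 for $\mathcal W\cap\mathcal L$. For $\mathcal W$ it follows from Example 13 if $n\le3$ and from Example 12 if $n\ge3$. ■

**Remark 1.** Suppose that the functions become convex after adding $\frac\rho2|\cdot|^2$, that their domains lie in $[-r,r]^n$ and that $(CQ)$ holds. By scaling, the worst-case distance has order $\rho r^2k^{-\alpha(\mathcal W)}$. For convex functions, letting $\rho\to0$ gives $\Delta_1(f,g)=0$, in agreement with [2]. For $\rho>0$, guaranteeing an accuracy $0<\varepsilon\le\rho r^2$ requires, and is possible with, groups whose size has order

$$(\rho r^2/\varepsilon)^{\max\{2n/(n+3),\,(n-1)/2\}}.$$

**Remark 2.** Theorem 14 measures the loss caused by splitting the objectives. For nonconvex data the dual of [5] may have a further gap to $(P)$. In the examples of Section 4, however, its choice $p=0$ attains the optimal value of every scalarization of $(P)$ with positive weights. There the whole scalarized duality gap of $(D^k)$ is due to the splitting.
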